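# An Exact Rank Hierarchy for Disjunctive Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuts from large multiterm disjunctions have been proposed as a substitute for recursive rounds of cuts. We show that, in the worst case, they cannot save even one round at any cost below that of complete enumeration. For every $n$ and every sequence $\gamma_0\ge\dots\ge\gamma_R=0$, we construct a maximization problem with $n$ binary variables and $O(n^2R)$ continuous variables and constraints on which, for each $r$, the bound $\gamma_r$ follows from $r$ rounds of probing. Any branch-and-cut certificate of a better bound with cuts of rank at most $r$ has at least $2^n$ disjunctive terms in total, whatever disjunctions on the binary variables it uses for cutting and branching. The number $2^n$ is best possible. Thus consecutive levels of cut rank are exponentially separated, and every tailing-off curve is forced by some instance. The same lower bound holds for pure binary programs when the disjunctions come from variable branching. Finally, we prove that selecting disjunctions for a single round is NP-hard, even when one small tree together with probing closes the whole gap and one only asks to close some of it with superpolynomially larger disjunctions.

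## 1 Introduction

This paper asks whether the recursive use of cutting planes can be replaced by the use of larger disjunctions. Solvers obtain strong cuts by deriving them from earlier cuts, and they pay for this with numerical error and with diminishing progress, known as *tailing off*. Balas and Kazachkov [2] propose an alternative. They show how to generate cuts efficiently from the leaves of a partial branch-and-bound tree, and they observe that one such round becomes steadily stronger as the tree grows. Their work raises two questions: how many rounds a larger disjunction can save, and how a good disjunction can be selected.

One tradeoff is classical. With $n$ binary variables, $r$ rounds of cuts from disjunctions with $2^{\lceil n/r\rceil}$ terms give the integer hull, by convexifying one block of variables per round [1]. This is enumeration in another form. One would like a much better tradeoff on instances where recursion works well. For example, if ten rounds of split cuts solve an instance, then a few rounds from disjunctions of polynomial size, followed by a small search tree, might be expected to solve it too.

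We prove that no such tradeoff exists. Theorem 5 gives instances on which polynomially many cuts of rank $r+1$ close the whole gap, while branch and cut with cuts of rank at most $r$ closes none of it with fewer than $2^n$ disjunctive terms. Complete enumeration uses exactly $2^n$ terms. The cuts in the short proof are variable bounds obtained by *probing* [20], that is, by trying both values of one binary variable. The lower bound allows arbitrary disjunctions on the binary variables, arbitrary cut coefficients, and local cuts anywhere in the tree.

The lower bound does not deteriorate with $r$, and it persists when $r$ is much larger than $n$. Moreover, the best bound available at each rank can be prescribed in advance. Hence no choice of disjunctions prevents tailing off in general. This form of the statement is modeled on a theorem of Greenbaum, Pták, and Strakoš [17] on the convergence curves of GMRES.

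The closest earlier result is due to Cornuéjols and Dubey [7, Theorem 7]. They give a polytope in $[0,1]^n$ whose integer hull is reached by two lift-and-project rounds, but not by one round of cuts from all variable-branching trees with at most $2^{(n-1)/6}$ leaves. Basu et al. [3] separate rank-one cuts exponentially from variable branching without cuts. Exponential lower bounds for a single general disjunction or tree in the mixed-integer setting appear in Dash et al. [9] and Dadush and Tiwari [8]. These results concern the first two levels of the hierarchy. In proof complexity, there are formulas whose short Chvátal–Gomory refutations must be very deep [11, 14, 16], even deeper than the size of the formula [11, 16]. Our ranks stay below the size of the instance. On the other hand, we separate every pair of consecutive ranks, allow multiterm disjunctions and branching, and determine the size threshold exactly.

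We also address the selection question, which is left open in [2]. Theorem 8 shows that it is NP-hard to distinguish instances solved in one round by probing and one linear-size tree from instances on which all disjunctions of quasipolynomial size together close nothing.

**Paper organization.** Section 2 defines branch-and-cut certificates and their rank. Section 3 proves the hierarchy, and Section 4 transfers it to pure binary programs. Section 5 treats the selection of disjunctions.

**Notation.** Let $[n]:=\{1,\dots,n\}$, let $e_j$ be the $j$th unit vector, and let $\mathbf 1$ be the all-ones vector. We consider problems
$$\max\{c^{\mathsf T}w : w\in P,\ x\in\{0,1\}^n\},$$
where $P$ is a polytope, $x$ consists of the first $n$ coordinates of $w$, and the constraints of $P$ include $0\le x\le \mathbf 1$. A *term* is a polyhedron $D\subseteq\mathbb R^n$, and we write $P^D:=\{w\in P: x\in D\}$. A *disjunction* is a finite list of terms covering $\{0,1\}^n$. A *cut* from a disjunction is an inequality valid for $P^D$ for each of its terms $D$.

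This covers split cuts (including Gomory mixed-integer cuts), multibranch split cuts, intersection cuts from lattice-free polyhedra, and cuts from partial trees, with pruned leaves counted as terms. As usual, terms constrain only the integer variables. Without some such restriction, the integer hull itself would be a one-term disjunction.

## 2 Branch-and-cut certificates

A cut is justified by one linear program per term, and the bound from a search tree is justified by one linear program per leaf. We treat both as the same kind of step.

**Definition 1.** A *derivation* is a finite sequence of steps. Each *step* consists of a linear inequality and a finite list of terms. Its *domain* is the set of binary vectors lying in at least one of those terms. Each term $D$ comes with a set of earlier steps, its *premises*, such that

1. the domain of every premise contains $D\cap\{0,1\}^n$, and
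2. every point of $P^D$ that satisfies the inequalities of the premises also satisfies the inequality of the step.

The *rank* of a step is one more than the largest rank of its premises, or $1$ if it has none. A *rank-$r$ certificate for the bound $\gamma$* is a derivation whose last step has inequality $c^{\mathsf T}w\le\gamma$ and domain $\{0,1\}^n$, and whose other steps have rank at most $r$. Its *size* is the sum, over all steps, of the number of terms.

By induction, the inequality of a step holds for all $w\in P$ whose $x$ lies in the domain. Therefore a certificate does prove its bound.

A run of branch and cut with disjunctive cuts gives a certificate. Each cut is a step, whose terms are intersected with the branching constraints of its node if the cut is local. The leaves of the search tree are the terms of the last step. Thus
$$\text{size}=\text{number of leaves}+\sum_{\text{cuts}}\text{number of terms behind the cut}.$$
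Branching does not increase the rank of any cut. In particular, complete enumeration is a rank-$0$ certificate of size $2^n$ for the optimal value.

## 3 The rank hierarchy

### 3.1 An instance with a prescribed tailing-off curve

Fix integers $n,R\ge1$ and rationals $\gamma_0\ge\gamma_1\ge\dots\ge\gamma_R=0$. Let $B:=2R+1$ and $\Lambda:=([n]\times\{0,1\})\cup\{*\}$. The continuous variables are arranged in layers. They are $s^\ell_p$ for $0\le\ell\le R$ and $p\in\Lambda$, and $y^\ell_{p,j}$ for $\ell\in[R]$, $p\in\Lambda$, and $j\in[n]$. The objective is
$$c^{\mathsf T}w:=\sum_{\ell=1}^R(\gamma_{\ell-1}-\gamma_\ell)\,s^\ell_* .$$
The polytope $P$ is defined by the following constraints, for all $\ell\in[R]$, $p\in\Lambda$, and $j\in[n]$:
$$s^0_p=0,\qquad s^\ell_p=\sum_{i=1}^n y^\ell_{p,i},\tag{1}$$
$$y^\ell_{p,j}\le s^{\ell-1}_{(j,0)}+2Bx_j,\qquad y^\ell_{p,j}\le s^{\ell-1}_{(j,1)}+2B(1-x_j),\tag{2}$$
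$$s^\ell_*\le1,\qquad 0\le x_j\le1,\qquad\text{all continuous variables lie in }[-B,B].\tag{3}$$
There are $O(n^2R)$ variables and constraints, and the constraint data are integers of magnitude $O(R)$.

The layering is in the spirit of the pebbling formulas of proof complexity [5]. The binary variable $x_j$ selects which of two sums from the previous layer bounds $y^\ell_{p,j}$. Once both sums are known to be nonpositive, probing on $x_j$ shows that $y^\ell_{p,j}$ is nonpositive. Each round of probing therefore settles one layer.

**Proposition 2.** *For $0\le r\le R$, there is a rank-$r$ certificate for $\gamma_r$ of size $2rn(2n+1)+1$. It has a single leaf, and each of its cuts is a variable bound from a disjunction $(x_j=0)\vee(x_j=1)$. The optimal value of the instance is $0$.*

*Proof.* In round $\ell\le r$, derive $y^\ell_{p,j}\le0$ for all $p$ and $j$. By (1) and the cuts of the previous round, $s^{\ell-1}\le0$. On the term $x_j=b$, constraint (2) gives $y^\ell_{p,j}\le s^{\ell-1}_{(j,b)}\le0$, so the cut is valid. After $r$ rounds, $s^\ell_*\le0$ for $\ell\le r$, and $s^\ell_*\le1$ for $\ell>r$ by (3). Hence the objective is at most $\gamma_r$. Taking $r=R$ bounds the optimal value by $0$, and the origin is feasible. ∎

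### 3.2 Phantoms: integer points that nearly satisfy the equations

For the lower bound, fix $r$ with $0\le r<R$. We work with integer points of objective value $\gamma_r$ that satisfy the inequalities of $P$ but may violate its equations. The *residuals* of a point are
$$\rho^0_p:=s^0_p,\qquad \rho^\ell_p:=s^\ell_p-\sum_{i=1}^n y^\ell_{p,i}\quad(\ell\in[R]).$$

**Definition 3.** Let $0\le t\le r+1$ and $v\in\{0,1\}^n$. A *$t$-phantom over $v$* is an integer point $(x,y,s)$ with $x=v$ such that

- (a) $y^\ell_{p,j}\le s^{\ell-1}_{(j,v_j)}$ for all $\ell$, $p$, and $j$;
- (b) $\rho^\ell_p=0$ for $\ell<t$, and $|\rho^\ell_p|\le1$ for $\ell\ge t$;
- (c) $s^\ell_*=0$ for $\ell\le r$, and $s^\ell_*=1$ for $\ell>r$;
- (d) every coordinate of $y$ and $s$ has absolute value at most $2(r-t)+3$.

We will use three immediate consequences.

- Every $v$ has an $(r+1)$-phantom, which we call the *initial* one. It has $s^\ell_*=1$ for $\ell>r$, and all its other continuous coordinates are $0$.
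- A $t$-phantom is also a $t'$-phantom for $0\le t'\le t$.
- Every phantom has objective value $\gamma_r$ and satisfies (2) and (3). Indeed, $2r+3\le B$, so (c) and (d) give (3). One inequality in (2) is (a), and the other follows from the bounds $\pm B$.

Because phantoms may violate (1), we must fix how inequalities are written. Call a linear form
$$F=\alpha^{\mathsf T}x+\beta^{\mathsf T}y+\sigma^{\mathsf T}s$$
*normalized* if $\min_{j}\beta^\ell_{p,j}=0$ for all $\ell\in[R]$ and $p\in\Lambda$. Any form can be normalized by adding multiples of the residuals, which does not change its values on $P$. The objective is already normalized.

The next proposition is the main step. Two phantoms over different binary vectors can be adjusted so that their residuals cancel. The price is that the residuals reach one layer lower.

**Proposition 4.** *Let $1\le t\le r+1$, let $g$ and $g'$ be $t$-phantoms over distinct vectors $v$ and $v'$, and let $F$ be a normalized form. There are $(t-1)$-phantoms $h$ over $v$ and $h'$ over $v'$ such that*

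- (i) $\|h-g\|_\infty\le2$ *and* $\|h'-g'\|_\infty\le2$;
- (ii) $\tfrac12(h+h')\in P$;
- (iii) $F(h)+F(h')\ge F(g)+F(g')$.

*Proof.* Choose $j$ with $v_j\ne v'_j$. For each $\ell$ and $p$, choose an index $i(\ell,p)$ with $\beta^\ell_{p,i(\ell,p)}=0$; it may equal $j$. Write $y^\ell_p$ for the vector $(y^\ell_{p,i})_{i\in[n]}$. Obtain $h$ from $g$ by making the following changes for every $\ell$ with $t\le\ell\le R$:

- for each $p\in\Lambda$, add $e_j-\big(1-\rho^\ell_p(g)\big)\,e_{i(\ell,p)}$ to $y^\ell_p$;
- add $1$ to $s^{\ell-1}_{(j,v_j)}$ and subtract $1$ from $s^{\ell-1}_{(j,1-v_j)}$.

Obtain $h'$ from $g'$ by the same rule, using $v'$ and the residuals of $g'$.

Since $1-\rho^\ell_p(g)\in\{0,1,2\}$, the point $h$ is integral and (i) holds. Hence $h$ satisfies (d) for $t-1$. No $s^\ell_*$ changes, so (c) holds. For (a), the only $y$-coordinates that can increase are the $y^\ell_{p,j}$ with $\ell\ge t$. They increase by at most $1$, and their bound $s^{\ell-1}_{(j,v_j)}$ increases by $1$. No right-hand side in (a) decreases.

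For $\ell\ge t$, the first change adds exactly $\rho^\ell_p(g)$ to $\sum_i y^\ell_{p,i}$, which removes the old residual. For $\ell<t$, the old residual is zero. Consequently, in every layer,
$$\rho^\ell_p(h)=s^\ell_p(h)-s^\ell_p(g).\tag{4}$$
The right-hand side lies in $\{-1,0,1\}$ and vanishes for $\ell<t-1$, which proves (b). Thus $h$ is a $(t-1)$-phantom, and by symmetry so is $h'$.

Because $v'_j=1-v_j$, the changes to $s$ in $h$ and in $h'$ are opposite. By (4), all residuals of $\frac12(h+h')$ vanish. This point satisfies (2) and (3) by convexity, which proves (ii).

Finally, the changes to $s$ cancel in $F(h)+F(h')$, and the changes along $e_{i(\ell,p)}$ have coefficient zero. Therefore
$$F(h)+F(h')-F(g)-F(g')=2\sum_{\ell=t}^R\sum_{p\in\Lambda}\beta^\ell_{p,j}\ge0.\qquad∎$$

### 3.3 Every binary vector needs its own term

We combine Proposition 4 with two known ideas. One is the midpoint argument with which Dey, Dubey, and Molinaro [12] show that a leaf cannot contain two binary vectors. The other is Haken's bottleneck counting [18], which charges each assignment to a particular line of a proof.

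**Theorem 5.** *Let $0\le r<R$. For the instance (1)–(3), every rank-$r$ certificate for a bound $\gamma<\gamma_r$ has size at least $2^n$.*

*Proof.* Write the inequality of every step as $F(w)\le\delta$ with $F$ normalized, leaving the last step unchanged. This does not affect Definition 1, which evaluates inequalities only on $P$. All steps have rank between $1$ and $r+1$.

Say that a step of rank $t$ *sees* $v\in\{0,1\}^n$ if $v$ lies in its domain and some $t$-phantom over $v$ violates its inequality. The last step sees every $v$, since the initial phantom over $v$ has objective value $\gamma_r>\gamma$. Assign each $v$ to the first step that sees it, and to a term of that step containing $v$. We show that this assignment is injective.

Suppose that $v\ne v'$ are assigned to the same term $D$ of the same step. Let that step have rank $t$ and inequality $F(w)\le\delta$. Take $t$-phantoms $g$ over $v$ and $g'$ over $v'$ that violate it. Let $h$ and $h'$ be given by Proposition 4, and set $q:=\frac12(h+h')$.

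Then $q\in P$, and its $x$-part $\frac12(v+v')$ lies in $D$ by convexity. Moreover, $F(q)>\delta$ by (iii). By Definition 1, $q$ violates the inequality of some premise of $D$, and hence so does one of $h$ and $h'$. That premise has rank $t'\le t-1$, so $h$ and $h'$ are $t'$-phantoms. Its domain contains both $v$ and $v'$. Thus an earlier step sees $v$ or $v'$, a contradiction. ∎

Together with Proposition 2, this determines the best bound at each rank. For any size budget from $2rn(2n+1)+1$ up to $2^n-1$, the best bound with a rank-$r$ certificate is exactly $\gamma_r$. With budget $2^n$, it is the optimal value $0$. The case $r=0$ shows that the value of the linear relaxation is $\gamma_0$.

Three choices of parameters illustrate the result.

- If $\gamma_0=\dots=\gamma_{R-1}=1$, then rank $R$ solves the instance in size $O(n^2R)$, whereas rank $R-1$ needs size $2^n$ to improve the bound at all.
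- If $\gamma_r=1/(r+1)$ for $r<R$, then every method producing certificates of size below $2^n$ tails off at this rate or worse until rank $R$.
- If $R$ is a large power of $n$ and $\gamma_{R-1}>0$, then every polynomial-size certificate of optimality has rank at least $R$, although the lift-and-project rank is at most $n$ [1].

The proof also applies if an objective cutoff $c^{\mathsf T}w\ge\gamma'$ with $\gamma'\le\gamma_r$ is added to $P$, since every point used has value $\gamma_r$.

### 3.4 Rounds of all cuts from large disjunctions

The size of a certificate counts a disjunction once for each cut derived from it. The framework of [2] draws many cuts from one tree, so we next let the number of cuts be unlimited. Let $P^{(0)}_k:=P$. Let $P^{(t)}_k$ result from adding to $P^{(t-1)}_k$ all of its cuts from all disjunctions with at most $k$ terms. Let $d=O(n^2R)$ be the total number of variables.

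**Corollary 6.** *If $1\le r<R$ and $2\le k<2^{n/r}/(d+2)$, then the maximum of the objective over $P^{(r)}_k$ is exactly $\gamma_r$.*

*Proof.* The maximum is at most $\gamma_r$ by Proposition 2. Replacing each term by the convex hull of its binary points only strengthens a disjunction. Hence finitely many disjunctions suffice, and each $P^{(t)}_k$ is described by $P$ and finitely many cuts.

By linear programming duality and Carathéodory's theorem, an inequality valid for $P^{(t)}_k$ on a term $D$ follows from $P^D$ and at most $d+1$ of those cuts. Let $U_t$ bound the number of terms needed for such an implication, counting $D$ itself and the derivations of its premises. We may take $U_0=1$ and $U_t=1+(d+1)kU_{t-1}\le(d+2)kU_{t-1}$. The maximum over $P^{(r)}_k$ therefore has a rank-$r$ certificate of size at most $((d+2)k)^r<2^n$. Theorem 5 completes the proof. ∎

This range of $k$ is optimal up to a factor $O(d)$, because $r$ rounds with $k=2^{\lceil n/r\rceil}$ solve every instance. For $R=2$ and $\gamma_0=\gamma_1=1$, two rounds of probing close the whole gap, while one round of all cuts from all disjunctions with up to $2^n/O(n^2)$ terms closes nothing.

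## 4 Pure binary programs

Without continuous variables, general disjunctions do eliminate recursion. One can branch on the cuts themselves, so a short split-cut proof becomes a small tree without cuts [4, Theorem 1.8]. This does not apply to the variable-branching trees of [2], whose terms are faces of the unit cube. We show that the whole hierarchy survives for such terms.

Following a common device in proof complexity, we replace each variable by many binary ones. Let $N:=64(n+R)$. In (1)–(3) and in the objective, substitute
$$\omega=\sum_{a=1}^N u_{\omega,a}-N/2$$
for each continuous variable $\omega$, where the $u_{\omega,a}$ are new binary variables forming the *block* of $\omega$. Let $\hat P$ be the resulting relaxation, and let $\pi$ be the affine map from $(x,u)$ to $(x,y,s)$. The new program has $O(n^2R(n+R))$ variables, and terms may now involve all of them.

**Theorem 7.** *The program over $\hat P$ has optimal value $0$. For $0\le r\le R$, it has a rank-$r$ certificate for $\gamma_r$ of size $2rn(2n+1)+1$ that uses only lift-and-project cuts. For $r<R$, every rank-$r$ certificate for a bound $\gamma<\gamma_r$ whose terms are faces of the unit cube has size at least $2^n$.*

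*Proof.* The first two claims follow by substitution in Proposition 2. For the third, suppose that there is such a certificate of size less than $2^n$.

*Normalization.* Consider a step with inequality $\hat F\le\delta$. Sort each block $\omega$ by the coefficients of $\hat F$, and divide it into an *upper* and a *lower* half. Choose $\mu_\omega$ so that the coefficients are at least $\mu_\omega$ on the upper half and at most $\mu_\omega$ on the lower half. Adding a multiple of an equation (1) shifts all coefficients within a block equally. We may therefore assume that $F:=\sum_\omega\mu_\omega\,\omega$ is normalized. The last step needs no change.

*A base point.* For each step, each of its terms $D$, and each block, define two binary *patterns*, one on each half of the block. At positions fixed by $D$, both patterns take the fixed values. At all other positions, the upper pattern is $1$ and the lower pattern is $0$. Each block has fewer than $2^{n+1}$ patterns.

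Since $B\le N/8$, Hoeffding's inequality shows that a uniformly random vector in $\{0,1\}^N$ differs from a given pattern in fewer than $B$ positions with probability at most $e^{-N/16}$. The vector has exactly $N/2$ ones with probability at least $1/(N+1)$. For our choice of $N$, we have $2^{n+1}e^{-N/16}<1/(N+1)$. Hence there is a binary vector $\xi$ that, in every block, has $N/2$ ones and differs from each pattern in at least $B$ positions.

*Counting.* Call a binary point $\hat g$ a *lifted $t$-phantom over $v$* if $\pi(\hat g)$ is a $t$-phantom over $v$ and $\hat g$ differs from $\xi$ in at most $2(r-t)+3$ positions of each block. The initial phantoms lift, by changing at most one position of $\xi$ per block. Say that a step of rank $t$ sees $v$ if one of its terms contains a lifted $t$-phantom over $v$ that violates its inequality. The last step sees every $v\in\{0,1\}^n$. Assign $v$ to the first step that sees it, and to such a term.

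There are fewer than $2^n$ terms, so two vectors $v\ne v'$ are assigned to the same term $D$ of the same step. Let this step have rank $t$ and inequality $\hat F\le\delta$, and let $\hat g,\hat g'\in D$ be the corresponding lifted phantoms. Apply Proposition 4 to $g:=\pi(\hat g)$, $g':=\pi(\hat g')$, and $F$, obtaining $h$ and $h'$.

Since $t\ge1$, the point $\hat g$ differs from $\xi$ in at most $2r+1\le B-2$ positions per block. It therefore differs from each pattern of $D$ in at least two positions. These positions are not fixed by $D$, because $\hat g\in D$. So every block of $\hat g$ has two unfixed zeros in its upper half and two unfixed ones in its lower half.

Realize each increase from $g$ to $h$ by flipping such zeros, and each decrease by flipping such ones. By (i), at most two flips per block are needed. The result $\hat h$ lies in $D$, satisfies $\pi(\hat h)=h$, and is a lifted $(t-1)$-phantom. The choice of halves gives
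$$\hat F(\hat h)-\hat F(\hat g)\ge F(h)-F(g).$$
Construct $\hat h'$ in the same way. By (ii) and (iii), the midpoint of $\hat h$ and $\hat h'$ lies in $\hat P\cap D$ and violates $\hat F\le\delta$. Hence one of $\hat h$ and $\hat h'$ violates a premise of $D$. That premise has rank at most $t-1$, and its domain contains both points. It is an earlier step that sees $v$ or $v'$, a contradiction. ∎

## 5 Selecting disjunctions for one round

The preceding sections give instances on which no small disjunction can replace a round. We now suppose that a useful small disjunction exists and ask whether it can be found.

Selecting a best split is NP-hard [6, 19], and so is approximating the size of a smallest complete variable-branching tree [15]. Our question concerns the setting of [2], where cuts from a partial tree and from simple splits are derived from the original relaxation and then added together. We allow the selected disjunctions to be arbitrary and much larger than the tree they compete with.

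We reduce from minimum monotone satisfying assignment. A monotone formula is built from variables by $\wedge$ and $\vee$ gates, which we take to have two inputs. A set $S$ *satisfies* it if it is true when exactly the variables in $S$ are true. Dinur and Safra [13] prove the following for every fixed $\varepsilon\in(0,1)$. Given a monotone formula $\varphi$ of size $m$ and an integer $K\in[m]$, it is NP-hard to distinguish whether some set of size at most $K$ satisfies $\varphi$ or no set of size at most $\Gamma K$ does, where $\Gamma=2^{(\log m)^{1-\varepsilon}}$.

**Theorem 8.** *Fix $\varepsilon\in(0,1)$. Given a mixed-binary program of encoding length $L$, with relaxation value $1$ and optimal value $0$, it is NP-hard to distinguish the following cases. In both, all cuts are derived from the original relaxation.*

- (Y) *Variable bounds from probing, together with one cut from one variable-branching tree with at most $L$ leaves, give the bound $0$.*
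- (N) *All cuts from all disjunctions with at most $\exp\big(2^{(\log L)^{1-\varepsilon}}\big)$ terms, taken together, leave the bound at $1$.*

*Proof.* Take an instance $(\varphi,K)$ on $n$ variables, with $\Gamma=2^{(\log m)^{1-\varepsilon/2}}$, and set $\theta:=1/(8K)$.

*The program.* The binary variables are $x_1,\dots,x_n$ and $a$. The continuous variables are $z\in[0,1]$, $y_{i,j}\in[-2,1]$ for $i,j\in[n]$, and $u^b_G\in[-1,1]$ for $b\in\{0,1\}$ and each subformula $G$ of $\varphi$. Write $\lambda_0:=3a$ and $\lambda_1:=3(1-a)$. We maximize $z$ subject to
$$x_i\le\theta z+\sum_j y_{i,j},\qquad y_{i,j}\le32Kx_j,\qquad y_{i,j}\le2(1-x_j),\tag{5}$$
and, for $b\in\{0,1\}$,
$$\begin{aligned}
u^b_G&\le 32Kx_i+\lambda_b&&\text{if $G$ is the $i$th variable},\\
u^b_G&\le u^b_{G'}+u^b_{G''}+\lambda_b&&\text{if }G=G'\wedge G'',\\
u^b_G&\le \min\{u^b_{G'},u^b_{G''}\}+\lambda_b&&\text{if }G=G'\vee G'',\\
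z&\le u^b_\varphi+\lambda_b.
\end{aligned}\tag{6}$$
System (6) consists of two copies of a standard linear encoding of a monotone formula (cf. [10]), and $a$ selects the active copy.

Suppose that $a=b$ and that $x$ vanishes on a set $S$ satisfying $\varphi$. Induction gives $u^b_G\le0$ for every subformula $G$ that is true under $S$, so $z=0$. At an integer-feasible point, (5) gives $y\le0$, and hence $x=0$. Since $[n]$ satisfies $\varphi$ and the origin is feasible, the optimal value is $0$. The relaxation contains the point $\bar w$ with
$$x=\theta\mathbf 1,\qquad a=\tfrac12,\qquad z=1,\qquad y=0,\qquad u=0,$$
so its value is $1$.

*A small satisfying set gives* (Y). Let $S$ satisfy $\varphi$, with $|S|\le K$. Branch on the variables of $S$ in turn, always continuing on the side $x_i=0$, and finally branch on $a$. This tree has $|S|+2$ leaves, and $z\le\sum_{i\in S}x_i$ is valid on each. Probing gives $y\le0$, and thus $x_i\le\theta z$. Together these imply $z\le z/8$, so $z=0$.

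*Otherwise* (N) *holds.* Assume that no set of size at most $\Gamma K$ satisfies $\varphi$. Consider a disjunction with $k$ terms, where $k$ is bounded as in (N). Since $L$ is polynomial in $m$, we have $128\ln(16Kk)\le\Gamma$ for all large $m$. It suffices to write $\bar w$ as a convex combination of points of the relaxation that lie in the terms.

Call $x\in[0,1]^n$ *good* if at most $\Gamma K$ of its coordinates lie outside $[\theta/4,1/2]$. Fix $b\in\{0,1\}$. Partition $\{0,1\}^n$ into at most $k$ classes $Y$ such that each $Y\times\{b\}$ lies in one term. Let $\mathcal G$ be the compact set of good points that lie in the convex hull of some class. We claim that $\theta\mathbf 1\in\operatorname{conv}\mathcal G$. By separation, it suffices to find, for every $\alpha\in\mathbb R^n$, a point $x\in\mathcal G$ with $\alpha^{\mathsf T}x\ge\theta\,\alpha^{\mathsf T}\mathbf 1$.

Let $\nu$ be the product distribution on $\{0,1\}^n$ with means $\nu_i=2\theta$ if $\alpha_i\ge0$ and $\nu_i=\theta/2$ otherwise. Discard the classes of probability less than $\theta/(2k)$, which have total probability at most $\theta/2$. Conditioned on the remaining classes, the mean of coordinate $i$ is at least $\theta$ if $\alpha_i\ge0$, and at most $\theta$ otherwise. Hence some remaining class $Y$ has a conditional mean $x$ with $\alpha^{\mathsf T}x\ge\theta\,\alpha^{\mathsf T}\mathbf 1$.

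Let $\mathrm{kl}$ denote relative entropy between Bernoulli distributions. Relative entropy with respect to a product distribution is at least the sum over the marginals, so
$$\sum_i\mathrm{kl}(x_i,\nu_i)\le\ln\frac1{\nu(Y)}\le\ln(16Kk).$$
Taylor's theorem gives $\mathrm{kl}(x_i,\nu_i)\ge(x_i-\nu_i)^2/(2\max\{x_i,\nu_i\})$. A coordinate outside $[\theta/4,1/2]$ satisfies $x_i<\nu_i/2$ or $x_i>1/2\ge2\nu_i$, so it contributes at least $\theta/16$. There are therefore at most $128K\ln(16Kk)\le\Gamma K$ such coordinates. Thus $x\in\mathcal G$, which proves the claim.

Giving weight $1/2$ to each value of $b$, we obtain a finitely supported distribution on pairs $(x,b)$. Each pair lies in a term, each $x$ is good, and the mean is $(\theta\mathbf 1,1/2)$. We complete each pair to a point of the relaxation with $a=b$ and $z=1$.

The set $S(x):=\{i:x_i<\theta/4\}$ has size at most $\Gamma K$, so it does not satisfy $\varphi$. Set $u^b_G:=1$ if $G$ is false under $S(x)$, and $u^b_G:=0$ otherwise. Since $32K\cdot\theta/4=1$, the active copy of (6) holds. Set $u^{1-b}$ to the negative of the conditional mean of the values just assigned to it at the pairs with $a=1-b$. Its entries lie in $[-1,0]$ and $\lambda_{1-b}=3$, so the inactive copy also holds. The mean of $u$ is $0$.

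Since $[n]$ satisfies $\varphi$, we have $n>\Gamma K$. Hence each good $x$ has a coordinate $j(x)$ with value in $[\theta/4,1/2]$. Let $\eta$ be the mean of $e_{j(x)}$, and set
$$(y_{i,j})_{j\in[n]}:=e_{j(x)}-(1+\theta-x_i)\,\eta .$$
This vector is at most $e_{j(x)}$, has entries in $[-2,1]$, and sums to $x_i-\theta$. Therefore (5) holds. Its mean is $\eta-\eta=0$. The completed points thus average to $\bar w$. ∎

For an explicit list of disjunctions, the bound given by all of their cuts can be computed by linear programming. Consequently, unless P = NP, no polynomial-time procedure that outputs valid disjunctions can be guaranteed to close a positive part of the gap in one round on all instances of type (Y).

## 6 Conclusion & open problems

Rank and size are separate resources for disjunctive cuts. At every rank, one more round of probing can do what no combination of larger disjunctions, additional cuts, and branching can do below the cost of complete enumeration. In particular, any limit on cut rank, such as a solver might impose for numerical reasons, can turn a polynomial certificate into an exponential one. Even when one round does suffice, finding the disjunction that makes it work is NP-hard.

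These are worst-case statements, and they are consistent with the gains reported in [2]. Our instances pass bounds through many layers of big-$M$ constraints. It would be useful to identify structural conditions that exclude such behavior and guarantee that a few rounds from moderate trees match many rounds of splits.

Two more specific questions remain. First, our instances have $\Theta(n^2)$ variables per layer, and we do not know whether, for every fixed rank, the separation can be made exponential in the total number of variables. Second, Theorem 7 restricts both cutting and branching to faces of the cube, whereas general branching removes the hierarchy for pure integer programs. We leave open the intermediate case, common in solvers, of general split cuts combined with variable branching.
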